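# POLYNOMIAL, NONELEMENTARY AND INFINITE ORACLE COMPLEXITY FOR LIPSCHITZ NONMONOTONE EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems on bounded convex subsets of a Banach space $\mathbb B$ which are quasimonotone or have a dual (Minty) solution, and which have a diagonal subgradient that is Lipschitz on $\mathbb B$. A method may evaluate this subgradient and approximately minimize linear functionals over the feasible set. We prove that a cutting plane algorithm finds an $\varepsilon$-solution with a bounded number of calls, uniformly over normalized problems, provided that the *linear* operators from $\mathbb B$ to $\mathbb B^*$ satisfy a uniform weak compactness condition. The condition holds in $L_\infty$, in $C(\Omega)$ and in the self-adjoint part of every $C^*$-algebra, so neither reflexivity nor a Bregman function is needed. It is also necessary when $\mathbb B$ is isomorphic to its square. The optimal number of calls is polynomial in $1/\varepsilon$ if $\mathbb B$ is superreflexive. In every other space it exceeds each tower of exponentials of fixed height, already for variational inequalities on the unit ball with a Minty solution. In particular, the dimension-free complexity of such inequalities on the cube is finite but not elementary.

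*Mathematics Subject Classification*: 90C33, 47J20, 46B20, 68Q25.

*Key words and phrases*: Equilibrium problem, Variational inequality, Generalized monotonicity, Oracle complexity, Nonreflexive Banach space, Ramsey theorem.

## 1. Introduction

Let $\mathbb B\neq\{0\}$ be a real Banach space with closed unit ball $U$, and let $K\subset U$ be nonempty, closed and convex. Suppose that $f:K\times K\to\mathbb R$ and $F:\mathbb B\to\mathbb B^*$ satisfy

P1: $f(x,x)=0$ and $f(x,y)\ge\langle F(x),y-x\rangle$ for all $x,y\in K$,

P2: $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y\in\mathbb B$,

P3: $\|F(x)\|\le1$ for all $x\in U$.

An *$\varepsilon$-solution* of the equilibrium problem EP$(f,K)$ is a point $x\in K$ with

$$f(x,y)\ge-\varepsilon,\quad\forall y\in K.\tag{1.1}$$

When $f(x,\cdot)$ is convex and differentiable, its derivative at $x$ is the natural choice of $F(x)$. The constants are only a normalization. Any bounded $K$ and any $F$ that is Lipschitz on a ball containing $K$ can be brought to this form by a radial retraction and scaling.

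For generalized monotone problems in reflexive spaces, inexact proximal methods were developed by Iusem and Nasri [12], Mashreghi and Nasri [16], and Tang and Wang [22]. Their analysis begins by producing an *asymptotically solving sequence*, that is, one with $\liminf_j f(z^j,y)\ge0$ for all $y\in K$. It needs a Bregman function which is uniformly totally convex and has a uniformly continuous derivative on bounded sets. Such functions exist only in superreflexive spaces (Remark 2.2).

Dimension-free complexity bounds rest on the same geometry; see [19] for monotone operators and [8, 23] for Minty-type conditions in $\ell_p$. In online convex optimization, uniform convexity is known to be necessary for polynomial rates [21]. The ellipsoid method of [2] solves Lipschitz problems with a Minty solution without it, at a cost that depends on the dimension. On the other hand, linear monotone operators behave well in certain nonreflexive spaces [5], and zero-sum games without long triangular patterns can be solved by best responses [3].

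This raises the question whether the Bregman function is required by the problem or only by the methods. We answer it in the oracle model of Section 3, for problems satisfying P1–P3 which are quasimonotone, properly quasimonotone, or have a dual solution. The results are the following.

(i) A uniform bound on the number of calls exists whenever $\mathbb B$ is *super-regular*, a condition on linear operators only (Theorem 4.2). Super-regular spaces include $c_0$, $C(\Omega)$, $L_\infty$ and self-adjoint parts of $C^*$-algebras.

(ii) For spaces isomorphic to their squares, super-regularity is necessary, even for linear monotone problems. There are reflexive spaces with no uniform bound (Theorem 5.1).

(iii) The optimal bound is polynomial in $1/\varepsilon$ if $\mathbb B$ is superreflexive (Theorem 4.3). Otherwise, problems with a dual solution require a tower of exponentials of height at least of order $\log(1/\varepsilon)$ (Theorem 5.2).

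So Bregman functions are not needed for a rate to exist, but they are needed for an elementary one. The main tool is a concentration theorem for arbitrary Lipschitz maps from a super-regular space to its dual (Theorem 4.1).

## 2. Preliminaries

Put $\operatorname{tw}(0)=1$ and $\operatorname{tw}(h+1)=2^{\operatorname{tw}(h)}$, with nonintegral heights rounded up. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The symbols $\omega_1,\omega_2,\dots$ denote independent uniform signs. For sets of integers, $A<B$ means $\max A<\min B$.

**Definition 2.1.** We consider the following conditions on $f$.

M1 (quasimonotonicity): $\min\{f(x,y),f(y,x)\}\le0$ for all $x,y\in K$.

M2 (proper quasimonotonicity): $\min_i f(x_i,x)\le0$ whenever $x_1,\dots,x_n\in K$ and $x\in\operatorname{conv}\{x_1,\dots,x_n\}$.

M3 (dual solution): some $x^*\in K$ satisfies $f(y,x^*)\le0$ for all $y\in K$.

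The problem is *admissible* if P1–P3 and at least one of M1–M3 hold.

**Remark 2.1.** Monotone and pseudomonotone bifunctions satisfy M1. The conditions A4′ and A4\* of [12, 22] imply M2.

The next statement is a finite form of an observation of Aussel and Hadjisavvas [4].

**Proposition 2.1.** *Let the problem be admissible and let $W\subset K$ be finite. Suppose that the system*

$$\langle F(w),x-w\rangle\le0,\quad\forall w\in W,\tag{2.1}$$

*has no solution $x\in K$. Then an exact solution of EP$(f,K)$ can be determined from the values of $F$ on $W$.*

*Proof.* By the KKM lemma there are $W'\subset W$ and $z\in\operatorname{conv}W'$ with $\langle F(w),z-w\rangle>0$ for all $w\in W'$. We show that every such $z$ is a solution.

By P1, M3 would make (2.1) solvable, so M1 or M2 holds. Either condition, the second applied to midpoints, gives
$$\min\{\langle F(x),y-x\rangle,\langle F(y),x-y\rangle\}\le0,\quad\forall x,y\in K.$$
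Let $y\in K$ and $y_s=z+s(y-z)$. For small $s>0$ and all $w\in W'$ we have $\langle F(w),y_s-w\rangle>0$, hence $\langle F(y_s),y_s-w\rangle\ge0$. Taking the convex combination that represents $z$, we get $\langle F(y_s),y-z\rangle\ge0$. Let $s\to0$ and use P1. ∎

Let $\mathcal T$ be the set of linear operators $T:\mathbb B\to\mathbb B^*$ with $\|T\|\le1$. It is convex, and it is compact for pointwise weak\* convergence.

**Definition 2.2.** Points $x_0,\dots,x_k\in U$ form an *$\alpha$-ladder of length $k$* for $T$ if
$$\operatorname{dist}\big(\operatorname{conv}\{Tx_i:i<j\},\ \operatorname{conv}\{Tx_l:l\ge j\}\big)\ge\alpha,\quad j=1,\dots,k.$$
Let $k(\alpha)$ be the least $k\ge1$ such that no $T\in\mathcal T$ has an $\alpha$-ladder of length $k$. We call $\mathbb B$ *super-regular* if $k(\alpha)<\infty$ for all $\alpha>0$.

This is James's criterion for weak compactness, imposed in finite form and uniformly on $\mathcal T$. By weak\* separation, an $\alpha$-ladder has witnesses $y_1,\dots,y_k\in U$ with

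$$\langle T(x_i-x_l),y_j\rangle\ge\alpha/2,\quad i<j\le l.\tag{2.2}$$

We shall also use the numbers
$$\tau_n=\sup\Big\{\frac1n\,\mathbb E\Big\|\sum_{j=1}^n\omega_jTd_j\Big\|:\ T\in\mathcal T,\ d_1,\dots,d_n\in U\Big\}\in(0,1].$$

We quote three known results.

**Proposition 2.2.** [13, 20]. (a) *If $\mathbb B$ is superreflexive, then so is $\mathbb B^*$. Moreover there are $q\ge2$, $c_0>0$ and a continuous convex $g:U\to[0,1]$ such that*
$$g\Big(\frac{x+y}2\Big)\le\frac{g(x)+g(y)}2-c_0\|x-y\|^q,\quad\forall x,y\in U.$$

(b) *If $\mathbb B$ is not superreflexive, then for every $M$ there are $e_0,\dots,e_{M-1}\in U$ and functionals $e_0^*,\dots,e_{M-1}^*$ of norm at most $1$ such that $\langle e_s^*,e_t\rangle=1/2$ for $s\le t$ and $\langle e_s^*,e_t\rangle=0$ for $s>t$.*

**Proposition 2.3.** [9, 18]. *Let $v_1,\dots,v_n$ lie in the unit ball of a real Banach space, with $\mathbb E\|\sum_j\omega_jv_j\|\ge an$. Then there is a set $J$ with $|J|\ge ca^2n$ such that $\|\sum_{j\in J}\lambda_jv_j\|\ge ca\sum_{j\in J}|\lambda_j|$ for all real $\lambda_j$.*

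**Proposition 2.4.** [10]. *Let $r>s\ge2$, and let $N$ be at least the number obtained from $3rq^2$ by $s$ applications of $x\mapsto2^x$. For every $q$-colouring of the $s$-subsets of $\{1,\dots,N\}$, there is an $r$-set whose $s$-subsets all have the same colour.*

**Proposition 2.5.** (a) *If $\mathbb B$ is super-regular, then $\tau_n\to0$.*

(b) *Superreflexive spaces are super-regular.*

(c) *The self-adjoint part of a $C^*$-algebra is super-regular, with $k(\alpha)\le2^{1+256/\alpha^2}$ and $\tau_n\le8/\sqrt n$. This covers the real spaces $\ell_\infty^d$, $c_0$, $C(\Omega)$ and $L_\infty$.*

*Proof.* (a) If $\tau_n>a$, Proposition 2.3 gives a $ca$-ladder with at least $ca^2n$ points. This bounds $n$.

(b) Take an $\alpha$-ladder with $2^d$ points. The averages of the $x_i$ over the two halves of any dyadic interval of indices are at least $\alpha$ apart. So the mean of $g$ over the dyadic averages of one level increases by at least $c_0\alpha^q$ from each level to the next. Hence $dc_0\alpha^q\le1$.

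(c) Haagerup [11] proved that every bounded operator from a $C^*$-algebra to its dual factors through a Hilbert space, with the product of the two norms at most twice its norm. The complexification of $T\in\mathcal T$ has norm at most $4$. Thus $\|Tx\|\le8\|Vx\|$ for some contraction $V$ into a Hilbert space, which gives the bound on $\tau_n$. The argument of (b), with $g=\|V\cdot\|^2$, gives $d\alpha^2/256\le1$. ∎

**Remark 2.2.** A function satisfying the assumptions H1–H5 of [12, 22] is bounded and uniformly convex on $U$. The dyadic argument above then excludes the systems of Proposition 2.2(b) for large $M$, so $\mathbb B$ is superreflexive. Conversely, a superreflexive space has an equivalent uniformly convex and uniformly smooth norm, whose square satisfies H1–H5 by [12].

We pass from nonlinear to linear maps by the classical invariant mean argument; see [6, Chapter 7].

**Proposition 2.6.** *Let $F$ satisfy P2 and let $E\subset\mathbb B$ be a finite dimensional subspace. Then $F$ is a uniform limit of maps $\tilde F$ satisfying P2 such that $\tilde F|_E$ is $C^1$ and its derivative at each point is the restriction to $E$ of an element of $\mathcal T$.*

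*Proof.* Put $\tilde F(x)=\int_EF(x+e)\varrho(e)\,de$, where $\varrho$ is a smooth probability density on $E$ with small support. The derivative $D(x)$ of $\tilde F$ along $E$ is given by $D(x)h=-\int_EF(x+e)\partial_h\varrho(e)\,de$. It is norm continuous in $x\in\mathbb B$.

Fix $z\in E$, and let $G(v)$ be the weak\* limit of $j[\tilde F(z+v/j)-\tilde F(z)]$ along a fixed free ultrafilter on $\mathbb N$. Then $G$ is $1$-Lipschitz, and $G(v+h)-G(v)=D(z)h$ for $v\in\mathbb B$ and $h\in E$. With an invariant mean $\mathcal M$ on the abelian group $\mathbb B$, define
$$\langle Tx,y\rangle=\mathcal M_v\,\langle G(v+x)-G(v),y\rangle.$$
This expression is linear in $y$, additive in $x$, and bounded by $\|x\|\|y\|$. Hence $T\in\mathcal T$, and $T|_E=D(z)$. ∎

## 3. Algorithm

A *method* knows $\mathbb B$, the accuracy $\varepsilon\in(0,1]$ and a point $x^0\in K$. It fixes a tolerance $\delta>0$ depending only on $\mathbb B$ and $\varepsilon$, and it makes two kinds of *calls*.

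- An *evaluation* at $x\in K$ returns $F(x)$.
- A *linear call* at $u\in\mathbb B^*$, $\|u\|\le1$, returns some $y\in K$ with $\langle u,y\rangle\le\inf_K\langle u,\cdot\rangle+\delta$.

Only calls are counted. The method must output an $\varepsilon$-solution whichever valid answers it receives. From now on,

$$t=\varepsilon/16,\qquad\beta=\varepsilon^2/1000,\tag{3.1}$$

and our methods use $\delta=\beta/2$.

**Algorithm 3.1.** Put $Z_{-1}=\emptyset$. For $j=0,1,\dots$, Step $j$ has three parts.

(a) Extend $Z_{j-1}$ to a maximal $\beta$-separated subset $Z_j$ of $P_j=\operatorname{conv}\{x^0,\dots,x^j\}$. For each new $z\in Z_j$, evaluate $F(z)$ and let $y(z)$ be the answer to a linear call at $F(z)$. If

$$\langle F(z),z-y(z)\rangle\le\varepsilon/2,\tag{3.2}$$

stop and output $z$.

(b) Evaluate $F$ on
$$W_j=\{(1-t)z+t\,y(z'):\ z,z'\in Z_j\}.$$

(c) Take a maximal $\beta/4$-separated set, in the $\ell_1$ norm, of probability vectors $\lambda$ on $W_j$. For each of them make a linear call at $\sum_w\lambda_wF(w)$. In the convex hull of the answers, choose $x^{j+1}$ with

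$$\langle F(w),x^{j+1}-w\rangle\le\beta,\quad\forall w\in W_j.\tag{3.3}$$

If there is no such point, stop and output the point given by Proposition 2.1 for $W=W_j$.

Cutting at a point displaced along a descent direction is the extragradient device, used in a similar way in [2]. The essential feature here is that every net point $z$ is combined with every direction $y(z')$ found so far.

**Proposition 3.1.** *For an admissible problem, Algorithm 3.1 is well defined, and any output is an $\varepsilon$-solution.*

*Proof.* If (3.2) holds, then $f(z,y)\ge\langle F(z),y-z\rangle\ge-\varepsilon/2-\delta\ge-\varepsilon$ for all $y\in K$.

Suppose that (2.1) with $W=W_j$ has a solution in $K$. Write $\ell_\lambda(x)=\sum_w\lambda_w\langle F(w),x-w\rangle$. For $\lambda$ in the net, the answer $y$ satisfies $\ell_\lambda(y)\le\delta$. Since $|\langle F(w),x-w\rangle|\le2$ on $K$, for every probability vector $\lambda$ some answer $y$ satisfies $\ell_\lambda(y)\le\delta+\beta/2=\beta$. The minimax theorem now yields $x^{j+1}$. So the algorithm stops in (c) only when Proposition 2.1 applies. ∎

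**Proposition 3.2.** *Suppose that $x^j$ has been generated and $i<j$. If $z\in P_i$, $z'\in Z_i$ and $w=(1-t)z+t\,y(z')$, then*

$$\langle F(w),x^j-w\rangle\le4\beta.\tag{3.4}$$

*Proof.* Some $\hat w\in W_{j-1}$ lies within $\beta$ of $w$. Replacing $\hat w$ by $w$ changes the left side of (3.3) by at most $3\beta$. ∎

## 4. Convergence Analysis

We first draw two consequences of Proposition 2.6.

**Proposition 4.1.** *Let $F$ satisfy P2 and let $u_0,\dots,u_b\in\mathbb B$. Let $\Phi_i$ be the mean of $F(\sum_l\lambda_lu_l)$ over the facet $\lambda_i=0$ of the standard simplex. Then there is a single $T\in\mathcal T$ such that*
$$T(u_i-u_l)=b\,(\Phi_l-\Phi_i),\quad0\le i,l\le b.$$

*Proof.* By the compactness of $\mathcal T$, it suffices to treat the maps $\tilde F$ of Proposition 2.6, with $E=\operatorname{span}\{u_l\}$. Since $\mathcal T$ is convex and compact, the mean over the whole simplex of the derivative at $\sum_l\lambda_lu_l$ is the restriction of some $T\in\mathcal T$.

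Integrate along the segments on which $\lambda_i$ increases, $\lambda_l$ decreases and the other $b-1$ coordinates are fixed. These segments run from the facet $\lambda_i=0$ to the facet $\lambda_l=0$. In these coordinates the simplex has volume $1/b!$, and the fixed coordinates range over a set of volume $1/(b-1)!$. The formula follows. ∎

The next proof uses the averaging over a torus that underlies scaled Enflo type [17].

**Proposition 4.2.** *Let $F$ satisfy P2, let $u_j,v_j\in U$, and put $z(\theta)=\frac1n\sum_{j=1}^n[\theta_ju_j+(1-\theta_j)v_j]$. If $\sigma$ is uniform on $\{0,1\}^n$, then*

$$\mathbb E\|F(z(\sigma))-F(z(\mathbf 1-\sigma))\|\le8\sqrt{\tau_n}.\tag{4.1}$$

*Proof.* We may again replace $F$ by $\tilde F$. Let $\Lambda=4/\sqrt{\tau_n}\ge4$. Choose a $C^1$ function $\chi:\mathbb R/\mathbb Z\to[0,1]$ with $|\chi'|\le\Lambda$ and $\chi(s+\frac12)=1-\chi(s)$, which equals the indicator of $[0,\frac12)$ outside a set of measure at most $4/\Lambda$. Put $\Psi(\varphi)=F(z(\chi(\varphi_1),\dots,\chi(\varphi_n)))$.

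At each $\varphi$ there is $T\in\mathcal T$ with
$$\Psi'(\varphi)\omega=\frac1n\sum_j\omega_j\chi'(\varphi_j)\,T(u_j-v_j),$$
so $\mathbb E_\omega\|\Psi'(\varphi)\omega\|\le2\Lambda\tau_n$. Let $\varphi$ be uniform on the torus and independent of $\omega$. For each $s$, the point $\varphi+s\omega$ is also uniform and independent of $\omega$. Integrating over $0\le s\le\frac12$ gives
$$\mathbb E\|\Psi(\varphi+\omega/2)-\Psi(\varphi)\|\le\Lambda\tau_n.$$
On the torus, $\varphi+\omega/2=\varphi+\frac12\mathbf 1$. Replacing $\chi$ by the indicator moves each of the two arguments of $F$ by at most $8/\Lambda$ in mean. So the left side of (4.1) is at most $\Lambda\tau_n+16/\Lambda=8\sqrt{\tau_n}$. ∎

Now let $\mathbb B$ be super-regular and $0<\alpha<1$. Define

$$b=\lceil k(\alpha)/\alpha\rceil,\qquad n=\min\{n':8\sqrt{\tau_{n'}}\le\alpha\},\qquad m=m(\alpha)=nb.\tag{4.2}$$

Given $x_1,\dots,x_N\in U$, split each $m$-set $A$ of indices into $n$ successive *blocks* of size $b$. In each block, independently, form a convex combination of the corresponding points, with weights uniform on the simplex. Let $X_A$ be the average of these $n$ random points. Thus $X_A\in\operatorname{conv}\{x_a:a\in A\}$.

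**Theorem 4.1.** *Let $\mathbb B$ be super-regular, and let $\alpha$ and $m$ be as above. For every $r$ there is $R(r)$ with the following property. If $F$ satisfies P2–P3 and $x_1,\dots,x_N\in U$ with $N\ge R(r)$, then there are an $r$-set $H$ of indices and $u\in\mathbb B^*$, $\|u\|\le1$, such that*

(a) *$\mathbb E\|F(X_A)-u\|\le17\alpha$ for every $m$-set $A\subset H$;*

(b) *$|\langle u,x_a-x_{a'}\rangle|\le\alpha$ for all $a,a'\in H$.*

*One can take $R(r)$ at most the $(3m+C)$-fold iterated exponential of $r+m$.*

*Proof.* Put $\Phi(A)=\mathbb EF(X_A)$. Take an independent copy of the $n$ random points defining $X_A$. Exchanging any of them with their copies preserves the joint law. So Jensen's inequality and (4.1) give

$$\mathbb E\|F(X_A)-\Phi(A)\|\le\alpha.\tag{4.3}$$

It remains to make $\Phi$ nearly constant.

*Step 1: reduction to order types.* For each $2m$-set $D$, with halves $D^-<D^+$, choose $y_D\in U$ such that

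$$\langle\Phi(D^-)-\Phi(D^+),y_D\rangle\ge\|\Phi(D^-)-\Phi(D^+)\|-\alpha.\tag{4.4}$$

For an $m$-set $A$, put $\gamma(A,D)=\langle\Phi(A),y_D\rangle\in[-1,1]$. The *type* of $(A,D)$ is its image under the increasing bijection of $A\cup D$ onto $\{1,\dots,|A\cup D|\}$. There are at most $3^{3m+1}$ types, and each is realized exactly once on an initial segment of a given $3m$-set.

Let $\eta=\alpha/m$. Colour each $3m$-set by the list of the values $\lfloor\gamma/\eta\rfloor$ at these realizations. Apply Proposition 2.4, and discard the $m$ largest elements of the homogeneous set; they serve to complete any $A\cup D$ to a $3m$-set. For $N\ge R(r)$ we obtain a set $H_1$ of size $4bm+\lceil3r/\alpha\rceil$, and a number $\gamma[\pi]$ for each type $\pi$, such that

$$0\le\gamma(A,D)-\gamma[\pi]<\eta\quad\text{whenever }A,D\subset H_1\text{ and }(A,D)\text{ has type }\pi.\tag{4.5}$$

Since $m\ge1/\alpha$, Proposition 2.4 also gives the stated bound on $R(r)$.

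The type of a disjoint pair is a word in the letters $\mathsf a$ and $\mathsf d$. Call it *blocked* if no element of $D$ lies between two elements of one block of $A$. Put $\gamma_0=\gamma[\mathsf a^m\mathsf d^{2m}]$.

*Step 2: every blocked word $\pi$ satisfies $|\gamma[\pi]-\gamma_0|\le5\alpha$.* A blocked word other than $\mathsf a^m\mathsf d^{2m}$ has the form $\mathsf a^{hb}\mathsf d^p\mathsf a^b\pi'$ with $p\ge1$. Put
$$\pi_j=\mathsf a^{hb+j}\,\mathsf d^p\,\mathsf a^{b-j}\,\pi',\quad0\le j\le b.$$
The word $\pi_b$ is blocked and has one more leading block than $\pi_0=\pi$. At most $n$ such moves lead to $\mathsf a^m\mathsf d^{2m}$. It therefore suffices to prove

$$|\gamma[\pi_b]-\gamma[\pi_0]|\le5\alpha/n.\tag{4.6}$$

Choose in $H_1$, from left to right, $hb$ indices for the leading blocks, then
$$\{s_0\}<I_1<\{s_1\}<I_2<\dots<I_b<\{s_b\}\quad\text{with }|I_j|=p,$$
and then indices for the letters of $\pi'$. This takes at most $4bm$ indices. Let $A_i$ consist of the leading blocks, all $s_l$ with $l\ne i$, and the $\mathsf a$-indices of $\pi'$. Let $D_j$ consist of $I_j$ and the $\mathsf d$-indices of $\pi'$. Then $(A_i,D_j)$ has type $\pi_{j-1}$ if $i<j$, and type $\pi_j$ if $i\ge j$.

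The sets $A_i$ differ only in their $(h+1)$-st block. Let $Y$ be the contribution of the other blocks to $X_{A_i}$. Apply Proposition 4.1 to the $1$-Lipschitz map $v\mapsto n\,\mathbb EF(v/n+Y)$. We obtain $T\in\mathcal T$ with
$$T(x_{s_i}-x_{s_l})=m\,[\Phi(A_l)-\Phi(A_i)].$$
Put $\Delta_j=m(\gamma[\pi_j]-\gamma[\pi_{j-1}])$. By (4.5),
$$|\langle T(x_{s_i}-x_{s_l}),y_{D_j}\rangle-\Delta_j|\le\alpha,\quad i<j\le l.$$
In particular $|\Delta_j|\le3$. If $|\Delta_j|\ge2\alpha$ for $j=j_1<\dots<j_k$, then $x_{s_0},x_{s_{j_1}},\dots,x_{s_{j_k}}$ is an $\alpha$-ladder for $T$. So there are fewer than $k(\alpha)\le\alpha b$ such indices $j$. Hence $\sum_j|\Delta_j|\le5\alpha b$, which proves (4.6).

*Step 3: from disjoint pairs to the halves of $D$.* Choose in $H_1$ sets
$$P<B_1^0<B_1^1<\dots<B_n^0<B_n^1<P',$$
where $|P|=|P'|=m$ and each $B_j^i$ has size $b$. Apply (4.1), conditionally, to the random convex combinations attached to $B_j^1$ and $B_j^0$. By Jensen's inequality, there is $\sigma$ for which
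$$A=\bigcup_jB_j^{\sigma_j}\quad\text{and}\quad A'=\bigcup_jB_j^{1-\sigma_j}\quad\text{satisfy}\quad\|\Phi(A)-\Phi(A')\|\le\alpha.$$
For both $D=A\cup P'$ and $D=P\cup A$, the pair $(A',D)$ is blocked and $|\gamma(A,D)-\gamma(A',D)|\le\alpha$.

Let $\pi^\pm$ be the type of $(D^\pm,D)$. The first choice of $D$ realizes $\pi^-$ and the second realizes $\pi^+$. So Step 2 and (4.5) give $|\gamma[\pi^\pm]-\gamma_0|\le7\alpha$. Now (4.4) and (4.5) yield
$$\|\Phi(D^-)-\Phi(D^+)\|\le\alpha+\eta+14\alpha\le16\alpha$$
for *every* $2m$-set $D\subset H_1$.

Let $u$ be the value of $\Phi$ at the set of the first $m$ elements of $H_1$. By (4.3), item (a) holds for all $m$-sets among the remaining elements. The numbers $\langle u,x_a\rangle$ lie in $[-1,1]$, so some $r$ of these elements satisfy (b). ∎

**Remark 4.1.** Ramsey's theorem was used to obtain concentration of Lipschitz maps by Kalton [14], under assumptions such as reflexivity of the target, and to bound stable learning of thresholds in [1]. In Theorem 4.1 the only assumption concerns the linear maps between the two spaces. The domain may contain every separable Banach space.

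**Theorem 4.2.** *Let $\mathbb B$ be super-regular, $0<\varepsilon\le1$ and $m=m(\varepsilon^2/34000)$. For every admissible problem, Algorithm 3.1 outputs an $\varepsilon$-solution after at most $\operatorname{tw}(Cm)$ calls. In particular, every admissible problem has an asymptotically solving sequence.*

*Proof.* Let $\alpha=\beta/34$ and $N=R(m+R(m+1))$. Suppose that $x^1,\dots,x^N$ are generated. Theorem 4.1 gives a functional $u$ and a set $H$ of size $m+R(m+1)$.

Let $A_0$ consist of the first $m$ elements of $H$. Choose $z_0\in\operatorname{conv}\{x^a:a\in A_0\}$ with $\|F(z_0)-u\|\le\beta$. Choose $z_1\in Z_{\max A_0}$ within $\beta$ of $z_0$, and put $y=y(z_1)$. Since (3.2) fails at $z_1$ and $\|F(z_1)-u\|\le2\beta$, we have $\langle u,z_0-y\rangle>\varepsilon/2-5\beta$. By Theorem 4.1(b),

$$\langle u,z-y\rangle>\varepsilon/2-6\beta,\quad\forall z\in\operatorname{conv}\{x^a:a\in H\}.\tag{4.7}$$

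The map $F_y(z)=F((1-t)z+ty)$ also satisfies P2–P3. Apply Theorem 4.1 to it and to the points indexed by $H\setminus A_0$. We obtain a functional $u'$ and a set $A\cup\{j\}$ with $|A|=m$ and $j>\max A$. Adding the two estimates (a), we find $z\in\operatorname{conv}\{x^a:a\in A\}$ with
$$\|F(z)-u\|+\|F_y(z)-u'\|\le34\alpha=\beta.$$
Put $w=(1-t)z+ty$. From (4.7), $\|w-z\|\le2t$ and (3.1), we get
$$\langle F(w),z-y\rangle>\varepsilon/2-8\beta-4t\ge\varepsilon/8.$$
Item (b) for $u'$ gives $\langle F(w),x^j-z\rangle\ge\langle u',x^j-z\rangle-2\beta\ge-3\beta$. Since $z-w=t(z-y)$,
$$\langle F(w),x^j-w\rangle>-3\beta+\varepsilon^2/128>4\beta.$$
This contradicts Proposition 3.2 with $i=\max A$.

So the algorithm stops within $N$ steps, and Proposition 3.1 applies. Comparison of volumes gives $|Z_j|\le(3/\beta)^{j+1}$, and part (c) makes at most $(9/\beta)^{|Z_j|^2}$ calls. The bound on $R$ now gives the total $\operatorname{tw}(Cm)$. ∎

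For completeness we show that, when a Bregman function exists, standard deep cuts give a polynomial bound in the same model.

**Theorem 4.3.** *If $\mathbb B$ is superreflexive, some method finds an $\varepsilon$-solution of every admissible problem with a number of calls bounded by a polynomial in $1/\varepsilon$ that depends only on $\mathbb B$.*

*Proof.* For a nonempty closed convex $Q\subset U$, let $p(Q)$ minimize over $Q$ the function $g$ of Proposition 2.2(a). Then $g(v)\ge g(p(Q))+2c_0\|v-p(Q)\|^q$ for $v\in Q$. Hence a decreasing chain of such sets with $\operatorname{dist}(p(Q_i),Q_{i+1})\ge\beta/2$ has length polynomial in $1/\beta$. The same holds in the ball $U^*$ of $\mathbb B^*$.

Given $x\in U$, we first find one of the following:

1. a point $z\in K$ with $\|z-x\|\le3\beta$;
2. a functional $u\in U^*$ with $\langle u,y-x\rangle\ge\beta$ for all $y\in K$.

Let $Q^*$ be the set of $u\in U^*$ with $\langle u,y-x\rangle\ge3\beta$ for all answers $y$ received so far. If $Q^*$ is empty, the minimax theorem gives $z$ in the convex hull of the answers. Otherwise make a linear call at $u=p(Q^*)$, with answer $y$. If $\langle u,y-x\rangle\ge2\beta$, then $u$ is as in case 2. If not, the new $Q^*$ is at distance at least $\beta/2$ from $u$. So this procedure takes polynomially many calls.

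Now start with $Q=U$ and repeatedly apply the procedure to $x=p(Q)$. In case 2, intersect $Q$ with $\{v:\langle u,v-x\rangle\ge\beta\}$, which contains $K$. In case 1, stop if (3.2) holds at $z$. Otherwise put $w=(1-t)z+t\,y(z)$ and intersect $Q$ with $\{v:\langle F(w),v-w\rangle\le0\}$. Here
$$\langle F(w),x-w\rangle\ge t(\varepsilon/2-4t)-3\beta\ge\beta.$$
Every cut has depth at least $\beta$. So after polynomially many rounds either we have stopped or $Q$ is empty. In the latter case Proposition 2.1 applies to the points $w$. ∎

**Remark 4.2.** We compare Theorem 4.2 with Theorem 4.4(a) of [22]. There, an asymptotically solving sequence is obtained from a Bregman function, undermonotonicity and the existence of a solution. None of these is assumed here, and the estimate is uniform in $y$ and in the problem. In exchange, we require a bounded $K$ and a Lipschitz $F$. We make no claim about convergence of the sequence. In a nonreflexive space, even a constant $F$ on $U$ may have no exact solution.

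## 5. Application to Variational Inequality

Take $f(x,y)=\langle F(x),y-x\rangle$. Then (1.1) says that $\sup_{y\in K}\langle F(x),x-y\rangle\le\varepsilon$, and M3 is the Minty condition. Let $N_{\mathbb B}(\varepsilon)\le\infty$ be the least number of calls with which a deterministic method solves all admissible variational inequalities in $\mathbb B$ to accuracy $\varepsilon$. Theorems 4.2 and 4.3 bound this number from above. We now bound it from below.

**Theorem 5.1.** *Let $\mathbb B$ be isomorphic to $X\times X$, where $X$ is not super-regular, or let $\mathbb B$ be $\ell_1$, $L_1[0,1]$ or the reflexive space $(\bigoplus_d\ell_1^d)_2$. Then $N_{\mathbb B}(\varepsilon)=\infty$ for all small $\varepsilon$, even if only linear monotone $F$ are allowed.*

*Proof.* We first find $\varepsilon_1>0$ such that, for every $M$, there are a skew operator $S\in\mathcal T$ and $v_1,\dots,v_M\in U$ with

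$$\langle Sv_i,v_j\rangle\le-\varepsilon_1,\quad i<j.\tag{5.1}$$

The three named spaces contain $1$-complemented isometric copies of $\ell_1^M$, on which the matrix $(\operatorname{sign}(i-j))$ serves.

Up to the value of $\varepsilon_1$, the property is invariant under isomorphism. So in the first case let $\mathbb B=X\times X$ with the maximum norm. For some $\alpha>0$, the space $X$ has arbitrarily long $\alpha$-ladders, with witnesses as in (2.2). Put $c_j=\max_{l\ge j}\langle Tx_l,y_j\rangle\in[-1,1]$, and keep $M$ indices on which $c_j$ varies by at most $\alpha/4$. For $i<j$ among them,
$$\langle Tx_i,y_j\rangle-\langle Tx_j,y_i\rangle\ge c_j+\alpha/2-c_i\ge\alpha/4.$$
So (5.1) holds with $\varepsilon_1=\alpha/8$, $v_i=(x_i,y_i)$ and
$$\langle S(x,y),(x',y')\rangle=\tfrac12[\langle Tx',y\rangle-\langle Tx,y'\rangle].$$

Suppose that a method with tolerance $\delta$ always succeeds within $N$ calls, for some $\varepsilon<\varepsilon_1$. Take $M$ large, $F=S$ and $x^0=v_1$. Keep a set $I=\{1\}$ of revealed indices and a pool $J=\{2,\dots,M\}$. Answer a linear call at $u$ as follows. Shrink $J$, by a factor of at most $\lceil2/\delta\rceil$, so that $\langle u,v_j\rangle$ varies by at most $\delta$ on it. Move $\min J$ to $I$, and return a minimizer of $u$ on $\{v_i:i\in I\}$.

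For large $M$, some $j$ remains in the pool at the end. With the final $I$, all answers are valid both for $K=\operatorname{conv}\{v_i:i\in I\}$ and for $K'=\operatorname{conv}(K\cup\{v_j\})$. Validity for $K$ forces the output $z$ to lie in $K$. Then $\langle Sz,z-v_j\rangle\ge\varepsilon_1$ by (5.1), so the method fails on $K'$. ∎

The second lower bound needs a stable way to choose a point between the extremes of a distribution. We adapt the recursion on tree depth used for the interior point problem in differential privacy [7, 15]. For probability vectors on a finite ordered set, put
$$\rho(\mu,\mu')=\max_s|\mu(\le s)-\mu'(\le s)|.$$
Write $[x]_0^1=\min\{1,\max\{0,x\}\}$. Let $n_0=3$ and $n_{h+1}=2^{n_h-1}$. By induction, $n_h\ge\operatorname{tw}(h)+2$.

**Proposition 5.1.** *For each $h\ge0$ there is a self-map $\Theta_h$ of the probability vectors on $\{1,\dots,n_h\}$ such that $\Theta_h(\mu)$ is supported in $[\min\operatorname{supp}\mu,\max\operatorname{supp}\mu]$ and*
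$$\|\Theta_h(\mu)-\Theta_h(\mu')\|_1\le L_h\,\rho(\mu,\mu'),\qquad 4\le L_h\le13\cdot12^h.$$

*Proof.* The identity serves for $h=0$, with $L_0=4$. Given $\Theta_h$, put $d=n_h-1$ and regard $\Theta_h$ as acting on the levels $\{0,\dots,d\}$.

Let $\mu$ be a probability vector on $\{1,\dots,2^d\}$. Let $I_l(\mu)$ be a dyadic interval of length $2^{d-l}$ with the largest mass $p_l$. Then $1=p_0\ge\dots\ge p_d$. So the formula $\nu(\ge l)=[6p_l-4]_0^1$ defines a probability vector $\nu$ on the levels, and $\rho(\nu,\nu')\le12\rho(\mu,\mu')$. By the support property of $\Theta_h$,

$$\Theta_h(\nu)_l>0\ \Longrightarrow\ p_l>2/3,\ \text{ and }\ p_{l+1}<5/6\ \text{ if }l<d.\tag{5.2}$$

For a dyadic interval $I$, let $E_I$ be the set of endpoints of its two halves, with $E_I=I$ if $I$ is a singleton. Let $a_I(\mu)$ be the vector with entries $\min\{\mu(\le s),\mu(\ge s)\}$ for $s\in E_I$ and $0$ elsewhere. Put
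$$\zeta_I(\mu)=\frac{a_I(\mu)}{\max\{\|a_I(\mu)\|_1,1/12\}},\qquad\Theta_{h+1}(\mu)=\sum_l\Theta_h(\nu)_l\,\zeta_{I_l(\mu)}(\mu).$$
The support property is clear. Since $|E_I|\le4$ and radial retractions are $2$-Lipschitz, $\zeta_I$ is $96$-Lipschitz from $\rho$ to $\ell_1$.

To see that the total mass is $1$, let $\Theta_h(\nu)_l>0$ and $I=I_l(\mu)$. If $l=d$, then $\|a_I(\mu)\|_1>2/3$. If $l<d$, then by (5.2) the heavier half $[s,s']$ of $I$ has mass strictly between $1/3$ and $5/6$. So $\mu(<s)$ or $\mu(>s')$ exceeds $1/12$, and then so does the entry of $a_I(\mu)$ at $s$ or at $s'$. In both cases $\|\zeta_I(\mu)\|_1=1$.

Finally, suppose that $\rho(\mu,\mu')<1/12$. If $\Theta_h(\nu)_l>0$, then $\mu'(I_l(\mu))>1/2$, so $I_l(\mu')=I_l(\mu)$. Therefore
$$\|\Theta_{h+1}(\mu)-\Theta_{h+1}(\mu')\|_1\le(96+12L_h)\,\rho(\mu,\mu').$$
This inequality is trivial when $\rho(\mu,\mu')\ge1/12$. The recursion $L_{h+1}=12L_h+96$ gives the stated bound. ∎

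**Theorem 5.2.** *Let $\mathbb B$ be a Banach space that is not superreflexive, let $h\ge0$ be an integer and let $\varepsilon\le12^{-h-3}$. Consider any method, possibly randomized, which knows that $K=U$ and makes at most $\operatorname{tw}(h)$ evaluations. Then there is $F$ satisfying P2, P3 and M3 on which it fails to output an $\varepsilon$-solution with probability at least $1/2$. The same holds in $\ell_\infty^d$ for all $d$ large enough in terms of $h$.*

*Proof.* Put $n=n_h-1$, $p=800n^2$ and $M=2^{np}$. Take $e_s$ and $e_s^*$ from Proposition 2.2(b). In $\ell_\infty^d$ with $d\ge M$, use the coordinate functionals and halves of indicators of initial segments.

Let $\xi$ be uniform in $\{0,\dots,M-1\}$, written with $np$ binary digits, and put $x^*=e_\xi$. Let $s_r$ be the number whose digits are the first $r-1$ digits of $\xi$, followed by $1,0,\dots,0$. Let $\omega_r=1$ if $\xi\ge s_r$, and $\omega_r=-1$ otherwise. Thus $\omega_r$ encodes the $r$-th digit. Define affine functions
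$$\ell_i(z)=\frac1p\sum_{r=(i-1)p+1}^{ip}\omega_r\big(4\langle e^*_{s_r},z\rangle-1\big),\quad i=1,\dots,n.$$
Then $\ell_i(x^*)=1$, and the linear part $\ell_i'$ has norm at most $4$.

Define a probability vector $\mu_z$ on $\{1,\dots,n+1\}$, and then $F$, by

$$\mu_z(>i)=\Big[4\max_{i\le l\le n}\ell_l(z)-1\Big]_0^1\quad(1\le i\le n),\qquad F(z)=-\kappa\sum_{i=1}^n\Theta_h(\mu_z)_i\,\ell_i',\tag{5.3}$$

where $\kappa=1/(64L_h)$. Since $\rho(\mu_z,\mu_{z'})\le16\|z-z'\|$, conditions P2 and P3 hold.

If $i\le n$ and $\Theta_h(\mu_z)_i>0$, then $\mu_z(>i)<1$, so $\ell_i(z)<1/2$. Consequently

$$\langle F(z),z-x^*\rangle=\kappa\sum_{i=1}^n\Theta_h(\mu_z)_i\,(1-\ell_i(z))\ge\frac\kappa2\sum_{i=1}^n\Theta_h(\mu_z)_i\ge0.\tag{5.4}$$

Thus M3 holds.

For $j\le n$, define $F_j$ by replacing $\ell_j,\dots,\ell_n$ with $0$ in the formula for $\mu_z$. The modified $\mu_z$ is supported in $\{1,\dots,j\}$, so $F_j$ depends only on the first $jp$ digits of $\xi$. Suppose that

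$$\ell_l(z)\le1/4\quad\text{for all }l\ge j.\tag{5.5}$$

Then the modification does not change $\mu_z$, and $F_j(z)=F(z)$. Moreover, (5.4) then gives $\langle F(z),z-x^*\rangle\ge\kappa/2>12^{-h-3}$, so $z$ is not an $\varepsilon$-solution.

Linear calls can be answered independently of $\xi$. Since $\operatorname{tw}(h)\le n-1$, we may assume that the method makes exactly $n-1$ evaluations. Fix its random seed and run it, answering the $j$-th evaluation with $F_j$. Let $z_1,\dots,z_{n-1}$ be the queries and $z_n$ the output. Then $z_j$ depends only on the first $(j-1)p$ digits of $\xi$.

For $l\ge j$, the number $\ell_l(z_j)$ is therefore an average of $p$ martingale differences bounded by $5$. Chebyshev's inequality gives $\mathbb P\{\ell_l(z_j)>1/4\}\le400/p$. So with probability at least $1-400n^2/p=1/2$, each $z_j$ satisfies (5.5). On this event the run coincides with the true run on $F$, and its output is not an $\varepsilon$-solution. Averaging over the seed and then fixing a suitable $\xi$ completes the proof. ∎

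We collect the results.

**Theorem 5.3.** *For admissible variational inequalities in the model of Section 3, the following hold.*

(a) *$N_{\mathbb B}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\mathbb B$ is superreflexive. Otherwise $N_{\mathbb B}(12^{-h-3})>\operatorname{tw}(h)$ for all integers $h\ge0$.*

(b) *If $\mathbb B$ is super-regular, then $N_{\mathbb B}(\varepsilon)<\infty$ for all $\varepsilon$. The converse holds if $\mathbb B$ is isomorphic to $\mathbb B\times\mathbb B$.*

(c) *If $\mathbb B$ is the self-adjoint part of an infinite dimensional $C^*$-algebra, then for small $\varepsilon$*
$$\operatorname{tw}\big(c\log(1/\varepsilon)\big)\le N_{\mathbb B}(\varepsilon)\le\operatorname{tw}\big(\exp(C\varepsilon^{-4})\big).$$
*The same bounds hold for $\sup_dN_{\ell_\infty^d}(\varepsilon)$, also when only problems on the cube satisfying M3 are allowed.*

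*Proof.* Item (a) follows from Theorems 4.3 and 5.2, and item (b) from Theorems 4.2 and 5.1. In (c), Proposition 2.5(c) and (4.2) give $m(\varepsilon^2/34000)\le\exp(C\varepsilon^{-4})$, so Theorem 4.2 gives the upper bound. An infinite dimensional $C^*$-algebra is not reflexive, so Theorem 5.2 gives the lower bound. ∎

**Remark 5.1.** We compare Theorem 5.3(c) with [2]. There, Lipschitz problems with a Minty solution in $\mathbb R^d$ are solved at a cost polynomial in $d$ and $\log(1/\varepsilon)$. On the cube, with the Lipschitz constant measured from $\ell_\infty^d$ to $\ell_1^d$, item (c) shows that the dependence of the number of calls on $d$ can be removed entirely. It also shows that this forces a nonelementary dependence on $\varepsilon$. In particular, Algorithm 3.1 is not a practical method.

**Remark 5.2.** Some questions remain open here.

(i) The heights of the two towers in Theorem 5.3(c) do not match.

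(ii) The operators (5.3) satisfy M3, and we do not claim that they are quasimonotone. Under M1 alone, an elementary bound on the cube is not excluded.

(iii) Theorem 5.1 uses the fact that $K$ is known only through linear calls. We have not proved that super-regularity is necessary when $K$ is given explicitly, or for spaces that are not isomorphic to their squares.
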